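# BEYOND THE SAMPLING RATE: HOW MANY SUPERNODES DOES A TARGET SUBSPACE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned graph coarsening asks a small graph to preserve a target subspace that may be any $q$-dimensional space of signals. If the coarse edge weights may be refitted, $O(q\log q/\varepsilon^2)$ supernodes are known to give relative error $\varepsilon$ on every graph. In sparsification the dependence on $\varepsilon$ eventually stops, because $O(q^2)$ edges give zero error. We show that coarsening follows a different law. Every graph and target admit a coarsening with $O(q^2/\varepsilon)$ supernodes and edges. Conversely, for every $\delta>0$, some planar graphs require $\varepsilon^{\delta}\min\{q/\varepsilon^2,q^2/\varepsilon\}$ supernodes once $q$ exceeds a power of $\log(1/\varepsilon)$. Together with the known bound, this determines the optimal exponents, with a transition at $\varepsilon=1/q$. We also show that lossless coarsening of bounded size is impossible in general. Eighteen supernodes suffice for every three-dimensional target, but no finite number suffices for all eight-dimensional targets.

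## 1 INTRODUCTION

Graph coarsening replaces connected sets of nodes by supernodes. Its quality is commonly measured on a target subspace of signals, traditionally a low-frequency eigenspace (Loukas & Vandergheynst, 2018; Loukas, 2019). Anonymous (2027) learns the target from example groups instead, so that it can be an arbitrary subspace of small dimension $q$. That work tracks the error along a given sequence of merges. It does not determine how many supernodes the target needs.

If the coarse graph inherits its weights, the answer grows with the input, even for one signal on a path. Refitting the weights removes this dependence: Li & Schild (2018) obtain $O(q\log q/\varepsilon^2)$ supernodes by a random elimination process. The factor $\varepsilon^{-2}$ is the usual cost of sampling. In linear problems it can be avoided at high accuracy, since Carathéodory's theorem represents a sum of positive semidefinite $q\times q$ matrices exactly with $q(q+1)/2$ terms. One might therefore expect that every target has a lossless coarsening with about $q^2$ supernodes.

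We show that neither the sampling rate nor the Carathéodory bound describes coarsening at high accuracy. Up to subpolynomial factors, and for $q$ above a polylogarithmic threshold, the worst-case number of supernodes is

$$\min\{q/\varepsilon^2,\;q^2/\varepsilon\}.\tag{1}$$

The contributions are:

- **Faster convergence on every graph.** We construct coarsenings with $O(q^2/\varepsilon)$ supernodes and edges. The error of an $n$-supernode graph thus decays as $1/n$ rather than $1/\sqrt n$.
- **A matching lower bound.** We show that both terms of Eq. 1 are necessary on planar graphs of treewidth two. In particular, no bound polynomial in $q$ and $\log(1/\varepsilon)$ holds.
- **Limits of lossless coarsening.** We prove that exact coarsenings of bounded size exist for $q\le3$ and need not exist for any $q\ge8$.

## 2 RELATED WORK

**Coarsening with a target.** Loukas (2019) introduced restricted spectral approximation, and Anonymous (2027) extends it to a screened geometry with learned targets. Cai et al. (2021) learn the weights of the coarse graph. Our lower bounds apply to every rule for choosing connected blocks and nonnegative coarse weights.

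**Reweighted minors.** We use the approximation notion of Li & Schild (2018), which is the closest earlier work. They prove that every graph and $q$-dimensional space of demands admit an $\varepsilon$-accurate reweighted minor with $O(q\log q/\varepsilon^2)$ edges. Bravo-Hermsdorff & Gunderson (2019) also combine deletion, contraction and reweighting. Both use randomized updates that are unbiased. We eliminate edges one at a time as they do, but cancel the leading error of each step with a Carathéodory-type correction. A lemma of Cohen et al. (2015) spreads this correction over many edges.

**Lower bounds and exact reduction.** For sparsifying a $q$-node graph, $\Theta(q/\varepsilon^2)$ edges is optimal when $\varepsilon\ge q^{-1/2}$ (Batson et al., 2012; Carlson et al., 2019). Lower bounds of this kind cannot exceed $q^2$. Planar networks with all terminals on one face have small exact equivalents (Curtis et al., 1998), whereas networks of nonlinear resistors can be incompressible (arXiv:2612.22878). Our networks are linear, and the obstruction comes from the target.

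## 3 PRELIMINARIES AND PAPER ROADMAP

**Networks and targets.** A *network* is a connected multigraph with edge set $E$, positive weights $w$, and a ground node $0$. Let $A$ be its signed incidence matrix without the ground column, and put $W=\operatorname{diag}(w)$ and $L_w=A^\top WA$. A *target* is a matrix $B$ with $q$ columns, called *demands*. Its *response* is

$$R(w):=B^\top L_w^{-1}B.$$

This includes the screened geometry $M_\tau$ of Anonymous (2027). Join each node $i$ to a new ground with weight $\tau\widetilde d_i$, so that $L_w=\widetilde D^{1/2}M_\tau\widetilde D^{1/2}$. For the target subspace $\operatorname{range}(Z)$, take $B=\widetilde D^{1/2}M_\tau Z$. The response is then the screened Gram matrix $Z^\top M_\tau Z$. For $\tau=0$, any node can serve as the ground.

**Coarsening.** A *coarsening* partitions the nodes into connected blocks, sums the demands in each block, and assigns nonnegative weights to the edges between blocks. The block containing $0$ becomes the ground, and the others are the *supernodes*. Equivalently, a coarsening is a vector $w'\in[0,\infty]^E$, where weight $\infty$ contracts an edge and weight $0$ deletes it.

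**Definition 1.** An *$\varepsilon$-coarsening* satisfies

$$(1-\varepsilon)R(w)\preceq R(w')\preceq(1+\varepsilon)R(w).$$

It is *lossless* if $\varepsilon=0$. Let $n^\star(q,\varepsilon)$ be the least $n$ such that every network and every target with $q$ columns have an $\varepsilon$-coarsening with at most $n$ supernodes.

With inherited weights, the smallest admissible $\varepsilon$ is the square of the error $\varepsilon^Q_{\mathcal P}$ that Anonymous (2027) uses as a surrogate.

**Changing the weights.** Define the orthogonal projector $T:=W^{1/2}AL_w^{-1}A^\top W^{1/2}$ and the matrix $Y:=W^{1/2}AL_w^{-1}B$, with rows $y_e^\top$. Then $TY=Y$ and $Y^\top Y=R(w)$. For $S=\operatorname{diag}(s)$, put

$$\Delta_\Gamma(S):=Y^\top S(I+\Gamma S)^{-1}Y.$$

The next two lemmas are standard facts about electrical networks. App. A includes their proofs.

**Lemma 2.** *For each demand $b$, the coarse energy $b^\top L_{w'}^{-1}b$ is a continuous function from $[0,\infty]^E$ to $[0,\infty]$. Moreover, if every $s_e>-1$, then*

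$$R\big(w(1+s)\big)=R(w)-\Delta_T(S),\qquad R\big(w/(1+s)\big)=R(w)+\Delta_{I-T}(S).\tag{2}$$

In a rooted tree, let $v^-$ be the parent of $v$ and $w_v$ the weight of the edge between them. Write $u\succeq v$ if $u$ lies in the subtree of $v$.

**Lemma 3.** *Suppose the non-ground nodes induce a tree with root $o$, and let $G=L_w^{-1}$. Put $h=G(\cdot,o)/G(o,o)$, $\gamma_o=G(o,o)$, and $\gamma_v=1/(w_vh_vh_{v^-})$ for $v\ne o$. Then $0<h_v\le h_{v^-}$, and*

$$b^\top Gb'=\sum_v\gamma_v\Big(\sum_{u\succeq v}b_uh_u\Big)\Big(\sum_{u\succeq v}b'_uh_u\Big).\tag{3}$$

*At a leaf $v$, the total incident weight is $1/(\gamma_vh_v^2)$.*

**Paper roadmap.** Sec. 4 gives the upper bound, Sec. 5 gives the lower bound, and Sec. 6 treats zero error. Throughout, $C$ is an absolute constant that may change between occurrences, and $\delta_u$ is a coordinate vector.

## 4 COARSENING BY COMPENSATED ELIMINATION

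Deleting or contracting an edge $e$ changes the response by a multiple of $y_ey_e^\top$. When there are many more than $q^2$ edges, small changes to the other weights can cancel this term. The cancellation is inexact because the response is nonlinear. The following lemma bounds the remainder.

**Lemma 4.** *Let $\bar q=q(q+1)/2$, and suppose the network has $m\ge32\bar q$ edges. There is a set $F$ of at least $m/2$ edges with the following property. Each $e\in F$ can be deleted or contracted, and the other edges reweighted, to give a network whose response $R_e$ satisfies*

$$-N_e\preceq R_e-R(w)\preceq N_e,\qquad N_e\succeq0,\qquad\sum_{e\in F}N_e\preceq\frac{C\bar q}{m}R(w).$$

An average step therefore costs $O(q^2/m^2)$, which is summable over $m$.

**Theorem 5.** *For $0<\varepsilon<1$, every network and every target with $q$ columns have an $\varepsilon$-coarsening with at most $Cq^2/\varepsilon$ supernodes and edges.*

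In particular, the Schur complement onto any $t$ terminals is approximated by a reweighted minor with $O(t^2/\varepsilon)$ edges. The proofs are in App. B.

## 5 TARGETS THAT RESIST COARSENING

A response contains only $O(q^2)$ numbers. To force far more supernodes, we choose demands whose energies differ by sums of squares over many nodes. Matching the response then fixes one level of a tree, which in turn exposes errors on the next level.

**Network.** Let $k$ be a power of two. Arrange $p^2$ complete $k$-ary trees of depth $D\ge1$ in a $p\times p$ array, and join every leaf to the ground. Put $\eta_d=D/(D+d)$. The edge above a node of depth $d$ has weight $k^{-d}/(\eta_{d-1}-\eta_d)$, and each ground edge has weight $k^{-D}/\eta_D$. A unit current at a root then produces potential $\eta_d$ at depth $d$. This network is planar and has treewidth at most two.

**Target.** For a node $u$ of depth $d\ge1$, let

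$$\beta_u:=k^{-d}\big(\delta_u/\eta_d-\delta_{u^-}/\eta_{d-1}\big).$$

Index the children of each node by $\mathbb Z_2^{\log_2k}$. The target consists of:

1. the sum of the root indicators in each row, and in each column;
2. for each column and each depth $d$, the sum of $\beta_u$ over its nodes of depth $d$;
3. for $1\le j\le d\le D$ and each Walsh character $\chi$, the sum of $\chi(u_j)\beta_u$ over all nodes of depth $d$, where $u_j$ is the $j$th child index on the path to $u$.

There are at most $p(D+2)+kD^2$ demands.

**Proposition 6.** *There is an absolute constant $C_1$ with the following property. If $0<\varepsilon\le1/8$, $p\le1/\varepsilon$ and $(C_1kD^3)^D\varepsilon\le1$, then every $(\varepsilon/2)$-coarsening of this instance has at least $p^2k^D/8$ supernodes.*

Taking $k$ to be a large power of $\log(1/\varepsilon)$ gives the main result.

**Theorem 7.** *For every $\delta\in(0,1)$ there are $K$ and $\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $q\ge\log_2^K(1/\varepsilon)$,*

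$$\varepsilon^\delta\min\Big\{\frac q{\varepsilon^2},\frac{q^2}\varepsilon\Big\}\;\le\;n^\star(q,\varepsilon)\;\le\;C\min\Big\{\frac{q\log q}{\varepsilon^2},\frac{q^2}\varepsilon\Big\}.$$

The first term of the upper bound is due to Li & Schild (2018), and the second is Theorem 5. The lower bound is proved in App. C.

## 6 LOSSLESS COARSENING

Theorem 7 requires the dimension to grow slowly with the accuracy. For fixed $q$, it leaves room for a large bound that is independent of $\varepsilon$. Such a bound exists only in very low dimension.

**Theorem 8.** *We have $n^\star(3,0)\le18$ and $n^\star(8,0)=\infty$. The second statement holds already for planar networks.*

The positive part uses the fact that an indefinite quadratic form in three variables has only one direction of one of the two signs. The negative part uses geometrically weighted demands to read a sum of local resistances from the response. Equality in two energy inequalities then forbids the contraction of any edge of a long path. Both proofs are in App. D.

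**Conclusion.** Below error $1/q$, the number of supernodes required by a $q$-dimensional target grows as $q^2/\varepsilon$, up to the slack and the restriction on $q$ in Theorem 7. The rate for constant $q\ge8$ remains open, as does lossless coarsening for $4\le q\le7$. Our lower bounds use demands spread over the graph, so they do not cover targets supported on a few terminals.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 2

By the Dirichlet and Thomson principles, the coarse energy equals

$$\sup_x\Big\{2b^\top x-\sum_ew'_e(Ax)_e^2\Big\}=\inf_{A^\top f=b}\sum_ef_e^2/w'_e.$$

Here $x$ is constant across contracted edges and $f$ vanishes on deleted edges. Using a fixed such $x$ at nearby weights gives lower semicontinuity. Using a fixed such $f$ gives upper semicontinuity.

The first identity in Eq. 2 is the Woodbury formula. For the second, the flows with demand $Bx$ are the vectors $W^{1/2}f$ with $Tf=Yx$, and their new energy is $f^\top(I+S)f$. The minimizer satisfies $(I-T)(I+S)f=0$, so $(I+(I-T)S)f=Yx$. Its energy is $(Yx)^\top(I+S)f=\|Yx\|^2+(Yx)^\top Sf$. □

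### A.2 Proof of Lemma 3

The bounds on $h$ follow from the maximum principle. Let $G_v$ be the inverse Laplacian of the subtree of $v$ with $v^-$ grounded, and let $h^{(v)}$ be the restriction of $h$ to that subtree. Block elimination gives

$$G_v=\sum_{c^-=v}G_c+\frac{G_v(v,v)}{h_v^2}\,h^{(v)}h^{(v)\top}.$$

For $v\ne o$ we have $h^{(v)}=w_vh_{v^-}G_v\delta_v$, so the coefficient equals $\gamma_v$. Expanding recursively proves Eq. 3. At a leaf, $G_v(v,v)$ is the reciprocal of the total incident weight. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4

We use the coherence-reducing reweighting lemma of Cohen et al. (2015). It states that for every matrix $\Phi$ with $\bar q$ columns and every $\alpha>0$, there are row weights $\omega_e\in[0,1]$, at most $\bar q/\alpha$ of them different from $1$, such that the orthogonal projector $P$ onto the column space of $\operatorname{diag}(\omega)\Phi$ has all diagonal entries at most $\alpha$.

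Apply it to the rows $y_ey_e^\top$ with $\alpha=2\bar q/m\le1/16$. Let $F=\{e:\omega_e=1\}$, so that $|F|\ge m/2$.

**The correction.** Fix $e\in F$. Put $\Gamma=T$ if $T_{ee}\le1/2$, and $\Gamma=I-T$ otherwise. Let $c=1/(1-\Gamma_{ee})\le2$. Define a diagonal matrix $S'$ by

$$s'_e=0,\qquad s'_f=\frac{c\,\omega_fP_{ef}}{1-P_{ee}}\quad(f\ne e).$$

Since $P$ fixes $\operatorname{diag}(\omega)\Phi$,

$$Y^\top S'Y=c\,y_ey_e^\top,\qquad|s'_f|\le4|P_{ef}|\le4\alpha\le\tfrac14.\tag{4}$$

Let $S_0=-\delta_e\delta_e^\top$ and $S=S_0+S'$. Apply the change of weights in Eq. 2 that corresponds to $\Gamma$. If $\Gamma=T$, this deletes $e$, which is not a bridge because $T_{ee}<1$. Otherwise it contracts $e$. All other weights stay positive and finite.

**The remainder.** Fix $x\in\mathbb R^q$ and write $v=Yx$. Define

$$\widehat v:=(I+\Gamma S_0)^{-1}v=v+c\,v_e\Gamma\delta_e,\qquad\widehat\Gamma:=(I+\Gamma S_0)^{-1}\Gamma=\Gamma+c\,\Gamma\delta_e\delta_e^\top\Gamma.$$

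Then $\|\widehat\Gamma\|\le2$, so $I+\Gamma S=(I+\Gamma S_0)(I+\widehat\Gamma S')$ is invertible. Eq. 2 therefore extends to this $S$ by continuity. The identity

$$S(I+\Gamma S)^{-1}-S_0(I+\Gamma S_0)^{-1}=(I+S_0\Gamma)^{-1}S'(I+\Gamma S)^{-1}$$

gives

$$x^\top\Delta_\Gamma(S)x=-c\,v_e^2+\widehat v^\top S'\widehat v-\widehat v^\top S'(I+\widehat\Gamma S')^{-1}\widehat\Gamma S'\widehat v.$$

The last term has absolute value at most $4\|S'\widehat v\|^2\le8\|S'v\|^2+C\alpha^2v_e^2$. By Eq. 4,

$$\widehat v^\top S'\widehat v=c\,v_e^2+2c\,v_e(\Gamma S'v)_e+c^2v_e^2(\Gamma S'\Gamma)_{ee}.$$

The leading terms cancel. Put $z_e=\sum_{f\ne e}T_{ef}P_{ef}\omega_fv_f$, so that $|(\Gamma S'v)_e|\le4|z_e|$. We obtain

$$|x^\top(R_e-R(w))x|\le C\Big(\alpha v_e^2+\alpha^{-1}z_e^2+\sum_fP_{ef}^2v_f^2\Big)=:x^\top N_ex.$$

**Summation.** By the Schur product theorem, $0\preceq T\circ P\preceq I\circ P\preceq\alpha I$, where $\circ$ is the entrywise product. The off-diagonal part of $T\circ P$ thus has norm at most $\alpha$, and $\|z\|\le\alpha\|v\|$. Also $\sum_eP_{ef}^2=P_{ff}\le\alpha$. Hence

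$$\sum_{e\in F}x^\top N_ex\le C\alpha\|v\|^2=C\alpha\,x^\top R(w)x.\qquad\square$$

### B.2 Proof of Theorem 5

Discard dependent demands and change basis so that the initial response is $I$. We apply Lemma 4 until at most $m_0=\lceil C_0\bar q/\varepsilon\rceil$ edges remain, where $C_0\ge32$ is a large constant.

Suppose $m>m_0$ edges remain and the current response $R$ satisfies $R\preceq2I$. By Markov's inequality, there is $F'\subseteq F$ with $|F'|\ge m/4$ on which

$$\|R_e-R\|_F\le\operatorname{tr}N_e\le Cq\bar q/m^2.$$

The average $\overline\Delta_m$ of $R_e-R$ over $F'$ has operator norm at most $C\bar q/m^2$.

Let $X$ be the sum of the centered increments $R_e-R-\overline\Delta_m$ from earlier steps. Choose $e\in F'$ whose centered increment has nonpositive Frobenius inner product with $X$. Then $\|X\|_F^2$ grows by at most $(Cq\bar q/m^2)^2$. After every step, the response is therefore within

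$$\sum_{m>m_0}\frac{C\bar q}{m^2}+\Big(\sum_{m>m_0}\frac{Cq^2\bar q^2}{m^4}\Big)^{1/2}\le\frac{C\bar q}{m_0}\Big(1+\frac q{\sqrt{m_0}}\Big)\le\varepsilon$$

of $I$ in operator norm. This also maintains the condition $R\preceq2I$. The final network is connected, so it has at most $m_0$ non-ground nodes. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Proposition 6

By Lemma 2, an $(\varepsilon/2)$-coarsening is a limit of $\varepsilon$-accurate weightings that are positive and finite. Fix one such weighting. Let $G$ be its inverse Laplacian and $G^\ast$ the original one. For $b,b'$ in the span of the target,

$$|b^\top(G-G^\ast)b'|\le\varepsilon\,(b^\top G^\ast b)^{1/2}(b'^\top G^\ast b')^{1/2}.\tag{5}$$

We will find $p^2k^D/8$ leaves whose total incident weight is at most $80D$. Along a subsequence the same leaves have this property, so they are singleton supernodes in the limit.

**Notation.** Apply Lemma 3 to each tree, and let $\rho=\gamma_o$ be its root resistance. For a node $v$ of depth $d\ge1$, let $\iota_v$ be $k^d$ times the fraction of the root current that enters $v$. Define

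$$g_v=\frac{h_v}{\eta_d},\qquad\xi_v=g_v-g_{v^-},\qquad\sigma_v=\frac{1/h_v-1/h_{v^-}}{\iota_v},\qquad a_v=D\sigma_vg_v^2,$$

with $g=\sigma=1$ at the roots. Then $\gamma_v=\rho k^d\sigma_v$, $0<g_v\le2$, $g_v\le2g_{v^-}$ and $|\xi_v|\le2$. The original weights have $\rho=g=\iota=a=1$ and $\xi=0$.

Let $\mu$ give each leaf the mass $\rho/(p^2k^D)$. We regard a quantity at depth $d$ as a function on the leaves and write it as $g_d$, $\xi_d$, and so on. Let $\mathbb E_j$ average over the leaves with the same ancestor at depth $j$. Conservation of current gives $\mathbb E_0\iota_d=1$.

For a demand $b$ of the third kind at depth $d$, Eq. 3 gives

$$p^{-2}\,b^\top Gb=\int\Big[\frac{a_d}D+\sum_{i<d}\sigma_i\big(\mathbb E_i[\chi\xi_d]\big)^2\Big]d\mu\in\Big[\frac{1-\varepsilon}D,\frac{1+\varepsilon}D\Big].\tag{6}$$

In particular, $\int a_d\,d\mu\le1+\varepsilon$. The sum of all root indicators shows that $\mu$ has total mass in $[1-\varepsilon,1+\varepsilon]$. We control the nondecreasing sequence

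$$V_j:=\varepsilon+\max_{1\le d\le D}\int(\mathbb E_j\xi_d)^2\,d\mu.$$

**The roots.** Pair the row demands with the column demands of the first kind, and then with those of the second kind at depth $d$. The resulting $p\times p$ matrices have entries $\rho$ and $\rho\,\mathbb E_0\xi_d$, one for each tree. Each of the three families of demands is $G^\ast$-orthogonal, with squared norms at most $p$.

By Eq. 5, the matrices $(\rho-1)$ and $(\rho\,\mathbb E_0\xi_d)$ have operator norm at most $\varepsilon p$. The entries of each therefore have mean at most $\varepsilon$ in absolute value, and mean square at most $p\varepsilon^2\le\varepsilon$. Since $\rho\le2\rho^2+2(\rho-1)^2$,

$$\Big|\int\xi_d\,d\mu\Big|\le\varepsilon,\qquad V_0\le11\varepsilon.\tag{7}$$

**Potentials control resistances.** Fix $d\ge1$ and put $u=|g_d-1|+D|\xi_d|$. Since $g_d-1=\sum_{i\le d}\xi_i$, we have $\int u^2d\mu\le4D^2V_d$. The definitions give

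$$a_d\iota_d=g_d-(D+d-1)\,\xi_d\,g_d/g_{d-1},$$

so $|a_d\iota_d-1|\le4u$. With $\ell=\frac12[(g_d-1)-(D+d-1)\xi_d]$, it follows that

$$\big|\sqrt{a_d\iota_d}-1-\ell\big|\le Cu^2.$$

For $u\le1/100$ this is Taylor's theorem. For larger $u$, the left side is at most $5u$.

Eq. 7 gives $|\int\ell\,d\mu|\le CD\varepsilon$. Therefore

$$\int\big(\sqrt{a_d}-\sqrt{\iota_d}\big)^2d\mu=\int\big(a_d+\iota_d-2\sqrt{a_d\iota_d}\big)d\mu\le CD^2V_d.$$

Call a node of depth $d$ *good* if $u\le1/100$ and $1/4\le a_d\le4$, and *bad* otherwise. Roots count as good. Good non-root nodes have $1/(5D)\le\sigma_d\le5/D$. At a bad node,

$$1+a_d\le C\big[u^2+(\sqrt{a_d}-\sqrt{\iota_d})^2\big].$$

If $u>1/100$, this follows from $a_d\le2(\sqrt{a_d}-\sqrt{\iota_d})^2+2\sqrt{a_d\iota_d}$. Otherwise it follows from $a_d\iota_d\in[0.96,1.04]$ and $a_d\notin[1/4,4]$. Hence

$$\int_{\text{bad at depth }d}(1+a_d)\,d\mu\le CD^2V_d.\tag{8}$$

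For $1\le i<d$, monotonicity of $h$ gives $|\xi_d|\le2g_i$, and so $\sigma_i(\mathbb E_i\xi_d)^2\le4a_i/D$. Splitting into good and bad nodes at depth $i$ yields

$$\int\sigma_i(\mathbb E_i\xi_d)^2d\mu\le CDV_i.\tag{9}$$

This bound is immediate for $i=0$.

**Resistances control the next level.** Let $0\le j<d$, and let $\chi$ be a character of the $(j+1)$st child index. Compare Eq. 6 for $\chi$ with Eq. 6 for the trivial character. The term $a_d/D$ and all terms with $i>j$ agree. Dropping nonnegative terms and using Eq. 9,

$$\int\sigma_j\big(\mathbb E_j[\chi\xi_d]\big)^2d\mu\le2\varepsilon+\sum_{i\le j}\int\sigma_i(\mathbb E_i\xi_d)^2d\mu\le CD^2V_j.$$

Summing over the $k$ characters and applying Parseval's identity gives

$$\int\sigma_j(\mathbb E_{j+1}\xi_d)^2d\mu\le CkD^2V_j.$$

On good nodes $\sigma_j\ge1/(5D)$, and Eq. 8 bounds the mass of the bad nodes. For $d\le j$, we have $\mathbb E_{j+1}\xi_d=\mathbb E_j\xi_d$. Thus

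$$V_{j+1}\le CkD^3V_j.$$

**The leaves.** Iterate from Eq. 7 and apply Eq. 8. For a large enough $C_1$, the bad leaves have mass at most $\frac18(C_1kD^3)^D\varepsilon\le\frac18$. Trees with $\rho<1/4$ have total mass at most $1/4$. The good leaves in the other trees therefore have mass at least $1/2$.

The average of $\rho^2$ over the trees is at most $(1+\sqrt\varepsilon)^2\le2$. By Cauchy–Schwarz, these leaves form at least one eighth of all leaves. By Lemma 3, each has total incident weight $1/(\rho k^D\sigma_Dh_D^2)=4D/(\rho k^Da_D)\le80D$. □

### C.2 Proof of Theorem 7

Let $\lambda=\log_2(1/\varepsilon)$, $K_0=\lceil8/\delta\rceil$ and $K=K_0+3$. Choose a power of two $k\in[\lambda^{K_0},2\lambda^{K_0}]$. Let $D$ be the largest integer with $(C_1k\lambda^3)^D\le1/(2\varepsilon)$. For small $\varepsilon$, we have $1\le D\le\lambda$ and $C_1k\lambda^3\le k^{1+\delta/2}$. Maximality of $D$ then gives $k^{D+1}\ge(2\varepsilon)^{-1+\delta/2}$.

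Suppose first that $\lambda^K\le q\le1/\varepsilon$, and take $p=\lfloor q/(6\lambda)\rfloor$. Then $p(D+2)+kD^2\le q$. Proposition 6, applied with $2\varepsilon$, forces at least

$$p^2k^D/8\ge4q^2\varepsilon^{-1+\delta}$$

supernodes. The inequality holds for small $\varepsilon$ because $\varepsilon^{-\delta/2}$ dominates every power of $\lambda$.

For $q>1/\varepsilon$, let $q_0=\lfloor1/\varepsilon\rfloor$. Glue $\lfloor q/q_0\rfloor$ copies of the instance for $q_0$ at the ground, each with its own demands. An $\varepsilon$-coarsening restricts to an $\varepsilon$-coarsening of each copy. It therefore has at least $2qq_0\varepsilon^{-1+\delta}\ge q\varepsilon^{-2+\delta}$ supernodes. □

## D PROOF OF THEOREM 8

### D.1 Three demands

Among connected reweighted minors with the original response $R_0$, take one with the fewest edges. Let it have $m$ edges and $n$ non-ground nodes.

No boundary point of its weight cube $[0,\infty]^m$ has response $R_0$. Such a point would give a smaller minor: if deletions disconnect it, each detached component has zero net demand and can be reattached by contracting a deleted edge. By Lemma 2, there is thus $\theta>0$ such that

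$$\mathcal U=\{w:\|R(w)-R_0\|_F<\theta\}$$

has compact closure in $(0,\infty)^m$.

**No flat directions.** At any $w\in\mathcal U$, and for $\Gamma\in\{T,I-T\}$,

$$\Gamma SY=0\ \text{ and }\ Y^\top SY=0\quad\Longrightarrow\quad S=0.\tag{10}$$

Otherwise $\Delta_\Gamma(tS)=0$ wherever it is defined, and Eq. 2 keeps the response constant up to the boundary.

**A stationary point.** Given $\bar w\in\mathcal U$, an edge set $F$ and $e_0\in F$, minimize

$$w_{e_0}+\kappa\|R(w)-R(\bar w)\|_F^2$$

over the closure of $\mathcal U$, varying only the weights in $F$. For large $\kappa$, the minimizer lies in $\mathcal U$. With $Q=2\kappa(R(w)-R(\bar w))$, stationarity and Eq. 2 give

$$y_{e_0}^\top Qy_{e_0}>0,\qquad y_e^\top Qy_e=0\quad(e\in F\setminus\{e_0\}).\tag{11}$$

Suppose the vectors $y_e$, $e\in F$, lie in a subspace of dimension $j\le2$ at $\bar w$. They stay in it as the weights in $F$ vary, because a potential that is constant across those edges is unaffected.

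We claim that $|F|\le2^j-1$. For $j=0$, Eq. 11 shows that $F$ is empty. For $j=1,2$, the zeros of a nonzero quadratic form lie in two proper subspaces, so induction gives $|F|\le1+2(2^{j-1}-1)$.

Now take $F$ to be all edges. If $Q$ is singular or definite, its zeros lie in two planes, and $m\le7$. Otherwise, choose coordinates in which its quadratic form is $\pm(t_1^2+t_2^2-t_3^2)$ and $y_{e_0}$ has nonzero third coordinate. Let $Y_1,Y_2,Y_3$ be the corresponding columns of $Y$. Every $y_e$ is nonzero by the case $j=0$, so Eq. 11 shows that every entry of $Y_3$ is nonzero.

**The second-order condition.** Suppose $Y^\top SY=0$. Eq. 11 gives $s_{e_0}=0$, and hence $\|SY_1\|^2+\|SY_2\|^2=\|SY_3\|^2$. Minimality along the path $w(1+ts)$ gives $\operatorname{tr}(QY^\top STSY)\ge0$. Take $\Gamma=I-T$ for the plus sign and $\Gamma=T$ for the minus sign. In both cases,

$$\|\Gamma SY_1\|^2+\|\Gamma SY_2\|^2\le\|\Gamma SY_3\|^2.$$

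If $\dim\ker\Gamma>6$, some nonzero $S$ satisfies $\Gamma SY_3=0$ and the six equations $Y^\top SY=0$. Then $\Gamma SY=0$, contradicting Eq. 10.

Since $T$ has rank $n$, either $n\le6$ or $m-n\le6$. In the second case, Eq. 10 with $\Gamma=I-T$ gives $m\le3(m-n)+6$. Thus $n\le2(m-n)+6\le18$. □

### D.2 Eight demands

**Network.** Fix $n\ge2$. Take a path $1,\dots,n$ with unit weights, a node $s$, and the ground $0$. Let $A_i=s$ for odd $i$ and $A_i=0$ for even $i$. For each $i$, add a node $z_i$ joined to $i$ with weight $a^\ast=1/(2n)$ and to $A_i$ with weight $1-a^\ast$. This network is planar.

**Target.** Put $f_{2i-1}=\delta_{z_i}-a^\ast\delta_i$ for $1\le i\le n$, and $f_{2i-2}=\delta_i-\delta_{i-1}$ for $2\le i\le n$. For a parameter $\Lambda>1$, the demands are $\delta_s,\delta_1,\delta_n$ and

$$b_{\rm odd}=\sum_{i\text{ odd}}f_{2i-1},\qquad b_{\rm even}=\sum_{i\text{ even}}f_{2i-1},\qquad b_{\rm alt}=\sum_{i\ge2}(-1)^{i+1}f_{2i-2},$$

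$$b_+=\sum_j\Lambda^jf_j,\qquad b_-=\sum_j(-1)^{j+1}\Lambda^{-j}f_j.$$

We show that, for some $\Lambda$, no lossless coarsening contracts a path edge. Suppose otherwise. For each $\Lambda$, use Lemma 2 to approximate such a coarsening by positive finite weights. Choose them so that some path resistance is $o(1)$, and each function of the response used below is within $o(1)$ of its original value. All asymptotics are for fixed $n$ and $\Lambda\to\infty$.

Let $r_i$ be the resistance of the edge $(i-1,i)$. Let $\kappa_i$ be the total weight at $z_i$, and $a_i\kappa_i$ the weight of $(z_i,i)$. Let $G$ be the inverse Laplacian with $s$ also grounded. Its values on pairs of demands are a Schur complement of the response.

Apply Lemma 3 with root $1$. The response determines

$$\gamma_1=G(1,1),\qquad h_n=\frac{G(1,n)}{G(1,1)},\qquad\sum_{i=1}^n\gamma_i=\frac{G(n,n)}{h_n^2}.$$

So all $\gamma_i$ are bounded, and $r_i\le\gamma_i$. The current through each path edge is at most $1/\gamma_1$, so $h_{i-1}-h_i\le r_i/\gamma_1$.

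**Reading the local resistances.** The response also determines $b_+^\top\widetilde Gb_-$, where

$$\widetilde G=G-G\delta_1\delta_n^\top G/G(1,n).$$

On the path, Eq. 3 gives $\widetilde G(i,j)=0$ for $j\le i$, and $\widetilde G(i,j)=-h_ih_j\sum_{i<l\le j}\gamma_l$ for $j>i$. In either argument, $\delta_{z_i}$ acts as $a_i\delta_i$, apart from an extra diagonal term $1/\kappa_i$.

The matrix $(f_j^\top\widetilde Gf_l)$ is therefore upper triangular, with bounded entries above the diagonal. Its diagonal entries are $1/\kappa_i$ and $r_i$. Comparing with the original weights gives

$$\sum_i\frac1{\kappa_i}-\sum_ir_i=b_+^\top\widetilde Gb_-+o(1)=1+o(1).\tag{12}$$

**Two nonnegative defects.** Let $\mathcal I$ range over the odd and the even indices. By Eq. 3,

$$n+o(1)=b_{\rm odd}^\top Gb_{\rm odd}+b_{\rm even}^\top Gb_{\rm even}=\sum_i\frac1{\kappa_i}+\mathcal A,$$

where

$$\mathcal A=\sum_{\mathcal I}\sum_{l=1}^n\gamma_l\Big(\sum_{i\in\mathcal I,\,i\ge l}h_i(a_i-a^\ast)\Big)^2.$$

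In particular, every $\kappa_i$ is bounded away from zero.

Let $X=L_w^{-1}b_{\rm alt}$, with only $0$ grounded. For the original weights, $X$ equals $1$ on $s$ and on $i,z_i$ for odd $i$, and equals $0$ elsewhere. Its energy is $n-1$. The demand $b_{\rm alt}$ is also routed by alternating unit flows on the path. By Thomson's principle,

$$n-1+o(1)=b_{\rm alt}^\top X=\sum_ir_i-\mathcal B,$$

where $\mathcal B$ is the energy of the difference between that flow and the electrical flow. Eq. 12 now gives $\mathcal A+\mathcal B=o(1)$.

From $\mathcal B=o(1)$ we obtain, for every $i$,

$$|X_i-X_{i-1}|=r_i+o(1),\qquad a_i(1-a_i)\kappa_i(X_i-X_{A_i})^2=o(1).\tag{13}$$

**No path edge can vanish.** Pass to a subsequence on which all $r_i,a_i,h_i$ converge. Divide the path into *runs* by cutting the edges whose limiting resistance is positive. On each run, $h_i$ has a common positive limit. At the first node $l$ of each run, $\gamma_l$ is bounded away from zero. Since $\mathcal A=o(1)$, every run $J$ and parity class $\mathcal I$ satisfy

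$$\sum_{i\in J\cap\mathcal I}\lim a_i=|J\cap\mathcal I|\,a^\ast.$$

If $J\cap\mathcal I$ is nonempty, this sum lies strictly between $0$ and $1$. Some $i\in J\cap\mathcal I$ then has $0<\lim a_i<1$, and Eq. 13 gives $X_i-X_{A_i}=o(1)$.

By assumption, some run has at least two nodes. It contains both parities, so $X_s-X_0=o(1)$. Every run then has potential $X_0+o(1)$, and Eq. 13 forces every $r_i$ to zero. This contradicts $\sum_ir_i\ge n-1-o(1)$.

Finally, $G(i,i)\ge h_n^2\gamma_1$, and the right side is a positive number fixed by the response. No lossless coarsening can therefore merge a path node with $s$ or $0$. For some $\Lambda$, the $n$ path nodes thus lie in distinct supernodes of every lossless coarsening. Since $n$ was arbitrary, $n^\star(8,0)=\infty$. □
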